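# Identifying a Hidden Confounder from Two Noisy Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that two observed variables are nonlinear functions of one hidden variable, each corrupted by independent additive noise of unknown distribution. Janzing, Peters, Mooij and Schölkopf (2009) conjectured that this model is generically identifiable. We prove the conjecture for smooth, piecewise monotone functions in general position, and for noise whose characteristic function vanishes on no interval. Neither function has to be invertible, the noise may be of any size, and no moments are assumed. If either function has a critical point, the model is identifiable without exception. Otherwise, for each pair of functions, identifiability can fail only when the hidden density lies in one of at most four explicit families, each with at most three parameters. Exceptions do occur, and some lie outside the published classification for errors-in-variables regression.

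## 1 Introduction

A dependence between two variables may arise because one causes the other, or because a hidden confounder drives both. Additive noise models give a well-understood way of choosing between the two causal directions (Hoyer et al., 2009; Zhang and Hyvärinen, 2009). To cover the third explanation, Janzing et al. (2009) introduced *confounders with additive noise* (CAN). The data are generated by drawing a point on a plane curve and adding independent noise to each coordinate. The same model is nonlinear factor analysis with one factor and two measurements.

Fitting this model is meaningful only if the observed distribution determines it. Janzing et al. conjectured that it does in the generic case, under suitable technical conditions. Their evidence was an approximate result, for one invertible function, in a limit where the noise is small compared with the scale of the curve. Later results cover parts of the problem, but require either an invertible function (Schennach and Hu, 2013) or a signal with tails lighter than Gaussian (Gassiat et al., 2022). Neither applies to a model as simple as $(T^2,\,T^3-3T)$ with Gaussian $T$.

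Our first contribution is to show that a single horizontal or vertical tangent makes the model identifiable, whatever the hidden density. Non-invertible functions thus turn out to be the favourable case.

Our second contribution concerns monotone curves. We derive explicit equations that every non-identifiable model must satisfy. For a given curve they leave only a finite-dimensional set of hidden densities, which proves generic identifiability.

Third, we show that these exceptions cannot be removed. One family of them exists for an infinite-dimensional set of curves, so the exceptional *curves* do not form a parametric family.

## 2 Background

Write $\hat\mu$ for the characteristic function of the noise-free point, and $\phi_X,\phi_Y$ for those of the two noises. The observations have characteristic function

$$\Phi(s,t)=\hat\mu(s,t)\,\phi_X(s)\,\phi_Y(t). \tag{1}$$

The ratio $\Phi(s,t)/(\Phi(s,0)\Phi(0,t))$ does not involve the noise. Gassiat et al. (2022) and Hälvä et al. (2021) continue the resulting identity to complex arguments, compare zeros, and apply Hadamard's factorization theorem. This requires $\hat\mu$ to be entire, which already fails when one coordinate is the square of a Gaussian.

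We also compare two factorizations of the form (1), but only at real frequencies. The main step shows that a difference in slope between two candidate curves forces suitable ratios of their noise characteristic functions to grow at most polynomially. These ratios are therefore Fourier transforms of tempered distributions. The problem becomes an equation between one curve smeared vertically and another smeared horizontally, which can be studied through its singularities.

## 3 Definition of the model

Let $T$ take values in an open interval $I$, and let $\gamma=(u,v):I\to\mathbb R^2$. We observe

$$X=u(T)+N_X,\qquad Y=v(T)+N_Y, \tag{2}$$

where $T,N_X,N_Y$ are independent. The curve and all three distributions are unknown. Either noise may be constant. We write $\mu$ for the law of $\gamma(T)$.

A model is *admissible* if it satisfies the following assumptions.

- **(A1) [Regularity]** The curve $\gamma$ is $C^\infty$, $\gamma'$ never vanishes, and $u'$ and $v'$ have finitely many zeros. The variable $T$ has a positive $C^\infty$ density $\rho$ on $I$.
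- **(A2) [General position]** (a) No horizontal or vertical translation carries one point of the curve to another with contact of infinite order. (b) Each of $u$ and $v$ takes every value in some nonempty open interval once or twice.
- **(A3) [Noise]** Neither $\phi_X$ nor $\phi_Y$ vanishes on a nonempty open interval.

To make (A2a) precise, parametrize $\gamma$ by arc length, and add to $I$ any finite endpoint to which $\gamma$ extends smoothly. The condition excludes parameters $\tau\ne\tau'$ and a sign $\epsilon$ such that $\gamma(\tau)$ and $\gamma(\tau')$ share a coordinate and $\gamma^{(r)}(\tau')=\epsilon^r\gamma^{(r)}(\tau)$ for all $r\ge1$.

Two operations never change the law of $(X,Y)$: reparametrizing $T$, and adding a constant vector to $\gamma$ while subtracting it from the noise. Models related by these operations are *equivalent*. An admissible model is *identifiable* if every admissible model with the same law of $(X,Y)$ is equivalent to it.

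## 4 Identifiability

A *critical point* is a zero of $u'$ or of $v'$. A curve without critical points is called *monotone*. We treat the two cases in turn and then discuss the assumptions. All proofs are in the Appendix.

### 4.1 Curves with a critical point

**Theorem 1.** *Every admissible model whose curve has a critical point is identifiable.*

In particular, an admissible model is identifiable as soon as one of its two functions is not invertible.

### 4.2 Monotone curves

A monotone curve is the graph of a diffeomorphism $y=g(x)$ on the interval $U=u(I)$. Let $f$ be the density of $u(T)$, and set

$$p=\frac1{g'},\qquad a=\frac{f'}{f\,g'}. \tag{3}$$

Consider two exceptional conditions, each required on all of $U$.

- **(E1) [Exponential tilt]** $f(x)\propto\exp(-\alpha x-\beta g(x))$ for some $\alpha,\beta\in\mathbb R$.
- **(E2) [Common linear equation]** $p'''=\lambda p'$ and $a'''=\lambda a'$ for one constant $\lambda\in\mathbb R$.

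Each condition has a second *orientation*, obtained by exchanging $X$ and $Y$.

**Theorem 2.** *Consider an admissible model with a monotone curve.*

1. *If (E2) holds in neither orientation, then every admissible model with the same law of $(X,Y)$ has the same curve, up to translation and reparametrization.*
2. *If moreover (E1) holds in neither orientation, the model is identifiable.*
3. *If the curve is straight, the model is identifiable unless $u(T)$ is Gaussian or has a density on $\mathbb R$ proportional to $\exp(\alpha x-\beta e^{\omega x})$.*

The pairs $(g,f)$ satisfying (E2) depend on finitely many parameters. The shape of the curve is therefore identifiable outside one finite-dimensional set of signals. For the whole model we obtain the conjectured statement.

**Corollary 1 (Generic identifiability).** *Fix any curve allowed by (A1) and (A2). There are at most four families of densities, each with at most three real parameters, with the following property. For every positive smooth density of $T$ outside these families, and all noises satisfying (A3), the model is identifiable.*

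### 4.3 The exceptions occur

**Theorem 3.** *Each of the following laws of $(X,Y)$ arises from two inequivalent admissible models, one with $N_X=0$ and one with $N_Y=0$.*

1. *The density proportional to $e^{-\alpha x-\beta y}\,\mathbf 1\{x\in U,\ y>g(x)\}$. Here $\alpha,\beta>0$, and $g:U\to V$ is any smooth decreasing diffeomorphism between open intervals unbounded above, subject to $\int_U e^{-\alpha x-\beta g(x)}dx<\infty$.*
2. *The density proportional to $(xy-1)_+^m\,e^{-x-y}$ on $(0,\infty)^2$, for $m>0$.*
3. *The density proportional to $\exp(x+y-e^x-e^y-e^{x+y})$. In this case the two curves are not translates of each other.*

The model with $N_X=0$ satisfies (E1) in the first case and (E2) in the other two. Adding the same independent Gaussian noise to both models gives examples in which no noise is constant. The third example belongs to a known family (Zhang and Hyvärinen, 2009; Schennach and Hu, 2013). The first two are elementary, and we claim no priority for the distributions themselves.

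### 4.4 The assumptions and their use in causal discovery

**Assumption (A1)** imposes no growth or decay at the ends of $I$. The curve may be bounded or unbounded, may have asymptotes, and may cross itself.

**Assumption (A2)** holds automatically for monotone curves. Part (a) fails only if a pair of points satisfies infinitely many equations. Part (b) holds, for example, if the supremum or the infimum of each coordinate is approached only at one critical point, or only at ends of $I$.

Some such assumption is necessary. On the curve $(\tau,\sin\tau)$, take $T$ uniform on $(0,2\pi)$ and $N_X$ uniform on $\{0,2\pi\}$. This gives the same observations as $T$ uniform on $(0,4\pi)$ and $N_X=0$.

**Assumption (A3)** covers Gaussian, uniform, Laplace, Cauchy and lattice noise. It can be traded for a mild condition on the signal.

**Theorem 4.** *Theorems 1 and 2 hold for arbitrary noise if, in the definition of admissibility, (A3) is replaced by the condition $\mathbb E\exp(\delta\|\gamma(T)\|)<\infty$ for some $\delta>0$.*

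**Causal discovery.** An additive noise model $X\to Y$ is the case $u(\tau)=\tau$, $N_X=0$ of (2), and $Y\to X$ is the symmetric case. For an identifiable model, the observed law determines which noises are constant. Hence, within the admissible class, a generic model with two non-constant noises cannot be imitated by a direct effect in either direction. Conversely, a generic direct effect cannot be imitated by such a confounded model.

## 5 Related work

For straight curves, Reiersøl (1950) showed that Gaussian signals are the only obstruction to identifying the slope among linear models. Kotlarski (1967) treated a known slope. Hoyer et al. (2009) and Zhang and Hyvärinen (2009) compared a model with $N_X=0$ against one with $N_Y=0$ by differentiating a smooth log-density. Our proof of Theorem 2 uses their technique. The additional work is to reduce two models with four unknown noises to an equation of that type, and to solve it when the kernels are signed distributions rather than densities.

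Schennach and Hu (2013) study the case $u(\tau)=\tau$. They conclude that only regression functions of the form $a+b\log(e^{cx}+d)$ can be unidentified. As we read their hypotheses, this list is incomplete. In the first example of Theorem 3, take $\alpha=\beta=1$ and $g(x)=-x+\frac12\sqrt{1+x^2}$, add Gaussian noise, and centre all noises. The two models have bounded hidden densities and noise characteristic functions without zeros. Their regression functions, $g(x)+1$ and $g(x-1)$, are distinct and lie outside that family. We do not use their result.

Gassiat et al. (2022) identify a signal under arbitrary noise with two independent blocks. They assume a dependence condition and a Laplace transform of growth order below 2. Capitao-Miniconi et al. (2023) give geometric criteria for that condition. These results already handle typical bounded curves, among light-tailed competitors, without any smoothness. Hälvä et al. (2021) allow growth order below 3 when the noise blocks have the same law and the signal has no Gaussian component. We borrow two ingredients from this line of work: a real-frequency version of the dependence condition in Lemma 1, and the analytic continuation in Theorem 4.

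**Limitations.** The confounder is scalar, the curve is smooth with finitely many critical points, and competing models must also be admissible. Conditions (E1) and (E2) are necessary for failure, but we do not claim that every solution of them is unidentifiable. The results concern the population distribution and give no estimation rates.

## 6 Conclusion

For admissible models, two noisy effects generically determine their hidden common cause, with no invertibility, small-noise or tail assumption. Failures are confined to monotone curves and, on each such curve, to finitely many parametric families of hidden densities. Vector-valued confounders and rates of estimation are natural next questions.

## A Appendix

In Sections A.1–A.3 we fix two admissible models with the same law of $(X,Y)$. Objects of the second model carry a tilde. Both curves are parametrized by arc length.

### A.1 Reduction to a functional equation

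**Branches.** Let $\mathcal X$ be the finite set consisting of the critical values of $u$ and its finite limits at the ends of $I$. Over an open interval disjoint from $\mathcal X$, the curve $\gamma$ is a finite, possibly empty, union of smooth graphs $y=g_j(x)$. On each graph, $\mu$ has density $f_j=\rho/|u'|>0$ with respect to $dx$. By (A2a), $g_j'-g_{j'}'$ has no zero of infinite order when $j\neq j'$. The slopes of the branches are therefore pairwise distinct on a dense open set.

Define $\mathcal Y$ in the same way from $\tilde v$. Away from $\mathcal Y$, the curve $\tilde\gamma$ consists of graphs $x=h_i(y)$, with densities $\tilde f_i=\tilde\rho/|\tilde v'|$ with respect to $dy$.

**Wiener norms.** For a function $\varphi$, let

$$\|\varphi\|_R=\inf\{\|\nu\|_{TV}:\ \nu\text{ a complex measure with }\hat\nu=\varphi\text{ on }[-R,R]\}.$$

This is a Banach algebra norm on functions on $[-R,R]$. It dominates the supremum norm and is unchanged by multiplication by a character $t\mapsto e^{ity}$. For $R\ge1$ we have $\|\varphi\|_R\le C\sqrt R\,\|\varphi\|_{C^1[-R,R]}$, by extending $\varphi$ to $H^1(\mathbb R)$ and applying Cauchy–Schwarz.

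We use Wiener's lemma in its local form (Katznelson, 2004, Ch. VIII): if $\nu$ is a finite complex measure and $\hat\nu(t_0)\neq0$, then $1/\hat\nu$ agrees near $t_0$ with the transform of a finite measure.

**Lemma 1.** *There are continuous functions $\hat c,\hat k$, with $\|\hat c\|_R$ and $\|\hat k\|_R$ finite for all $R$, such that $\phi_Y=\hat c\,\tilde\phi_Y$, $\tilde\phi_X=\hat k\,\phi_X$, and*

$$\hat\mu(s,t)\,\hat c(t)=\hat{\tilde\mu}(s,t)\,\hat k(s)\qquad\text{for all }s,t. \tag{4}$$

*If $\tilde\mu=\mu$, then $\hat c=\hat k=1$, so the noise laws agree.*

*Proof.* Define $\hat c=\phi_Y/\tilde\phi_Y$ and $\hat k=\tilde\phi_X/\phi_X$ where the denominators are nonzero. These sets are open and dense by (A3), and (4) holds on their product by (1).

Fix $t_0$. The function $\hat\mu(\cdot,t_0)$ is the transform of $\sum_j f_j(x)e^{it_0g_j(x)}$. By (A2b), this sum has one or two terms on some interval. One term is never zero. Two terms can cancel throughout the interval only if $g_1-g_2$ is constant, which (A2a) excludes. So there is an $s$ with $\hat\mu(s,t_0)\ne0$ and $\phi_X(s)\ne0$.

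Near $t_0$, the formula $\hat c(t)=\hat k(s)\hat{\tilde\mu}(s,t)/\hat\mu(s,t)$ extends $\hat c$ continuously. Wiener's lemma and a partition of unity give $\|\hat c\|_R<\infty$. The same argument, using the branches $h_i$, applies to $\hat k$. All identities extend by continuity.

If $\tilde\mu=\mu$, the formula shows that $\hat c$ is locally constant. Hence $\hat c=\hat c(0)=1$, and likewise $\hat k=1$. ∎

Consider the *slope condition*

$$|v'(\tau)\,\tilde u'(\tilde\tau)|<|u'(\tau)\,\tilde v'(\tilde\tau)|\qquad\text{for some }\tau,\tilde\tau. \tag{5}$$

It says that $\gamma$ is flatter at some point than $\tilde\gamma$ is at some point. We can arrange (5) by exchanging the axes if necessary, unless both curves are straight with slopes of equal absolute value.

Exchanging the axes *and* the two models preserves (4) and (5), and swaps $\hat c$ with $\hat k$. This is what "by symmetry" means below.

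**Lemma 2.** *Under (5), $\hat c$ and $\hat k$ grow at most polynomially.*

*Proof.* Choose $\sigma,\tilde\sigma>0$ with $\sigma\tilde\sigma<1$, such that $|v'/u'|<\sigma$ somewhere and $|\tilde u'/\tilde v'|<\tilde\sigma$ somewhere. We claim that

$$\|\hat c\|_R\le C\|\hat k\|_{\sigma R}\qquad\text{for all large }R. \tag{6}$$

By symmetry we then also have $\|\hat k\|_R\le C\|\hat c\|_{\tilde\sigma R}$, so $\|\hat c\|_R\le C^2\|\hat c\|_{\sigma\tilde\sigma R}$ for large $R$. Iterating $O(\log R)$ times bounds $\|\hat c\|_R$, and hence $\|\hat k\|_R$, by a power of $R$.

To prove (6), choose a compact interval $J$ of positive length disjoint from $\mathcal X$, a branch $(g,f)$ over $J$, and $\sigma'<\sigma$. We can do this so that on $J$ we have $|g'|<\sigma'$, and no other branch has slope $g'$. Take a smooth $\psi$ supported in $J$ with $\int\psi f=1$. Set $\psi_t=\psi e^{-itg}$ and

$$m(t)=\int e^{ity}\psi_t(x)\,\mu(dx,dy)=\sum_j\int\psi f_j\,e^{it(g_j-g)}\,dx.$$

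The chosen branch contributes 1. The other branches contribute Schwartz functions of $t$, because their phases have no stationary point. Hence $m=1+m_1+m_2$, where $m_1\in C_c^\infty$ and $m_2$ is the transform of a measure of total variation at most $1/4$.

Let $\chi$ be an even Schwartz function with $\hat\chi=1$ on $[-\sigma',\sigma']$ and $\hat\chi=0$ outside $[-\sigma,\sigma]$. Put $\chi_R(x)=R\chi(Rx)$. Define $m_R$ in the same way as $m$, with $\chi_R*\psi_t$ in place of $\psi_t$.

For $|t|\le R$ and $|s|\ge\sigma'R$, integration by parts shows that $\hat\psi_t(s)=\int\psi\, e^{i(sx-tg)}dx$ and its $t$-derivative are $O(|s|^{-n})$ for every $n$. Thus $(\chi_R*\psi_t-\psi_t)(x)$ and its $t$-derivative are $O(R^{-1})$, uniformly in $x\in\mathbb R$ and $|t|\le R$. As a function of $t$, this difference has $\|\cdot\|_R$-norm $O(R^{-1/2})$. Multiplying by $e^{ity}$ and integrating against $\mu$ gives

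$$\|m_R-m\|_R=O(R^{-1/2}).$$

Now let $\nu$ be any measure with $\hat\nu=\hat k$ on $[-\sigma R,\sigma R]$. Let $G$ be the convolution of $\tilde\mu$ with $\nu*\chi_R$ in the $x$ variable. Then $\|G\|_{TV}\le\|\chi\|_1\|\nu\|_{TV}$, and (4) gives

$$\hat G(s,t)=\hat c(t)\,\hat\chi(s/R)\,\hat\mu(s,t)\qquad\text{for all }s,t.$$

Let $H$ be the image of the measure $\psi(x)G(dx,dy)$ under $(x,y)\mapsto y-g(x)$. By the last display,

$$\hat H(t)=\int e^{ity}\psi_t(x)\,G(dx,dy)=\hat c(t)\,m_R(t).$$

Consequently,

$$\hat c=\hat H-\hat c\,m_1-\hat c\,(m_2+m_R-m).$$

The function $\hat c\,m_1$ is the transform of a fixed finite measure. For large $R$ we obtain

$$\|\hat c\|_R\le C\|\nu\|_{TV}+C+\tfrac12\|\hat c\|_R.$$

Since $\|\hat c\|_R<\infty$ and $\|\nu\|_{TV}\ge\hat k(0)=1$, this proves (6). ∎

**The functional equation.** Assume (5). Then $\hat c$ and $\hat k$ are the transforms of tempered distributions $c$ and $k$. These are real, because their transforms are Hermitian, and nonzero. Neither is a multiple of an exponential function, since a tempered real exponential is constant and its transform is then a point mass.

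Invert (4) and test against products of a function of $x$ and a function of $y$. Fubini's theorem gives the identity of distributions

$$\sum_j f_j(x)\,c\big(y-g_j(x)\big)=\sum_i\tilde f_i(y)\,k\big(x-h_i(y)\big)\qquad(x\notin\mathcal X,\ y\notin\mathcal Y). \tag{7}$$

Empty sums are zero. Translating $\tilde\gamma$ by $(z,-w)$, and its noise by the opposite vector, replaces $c,k$ by $c(\cdot+w),k(\cdot+z)$.

We also record one computation. Take a branch $(g,f)$ and a branch $(h,\tilde f)$, with $g'$ and $h'$ nonzero. Define $p,a$ by (3). Use the coordinates $\xi=h(y)$ and $z=x-\xi$, and set $q(\xi)=h'(y)$ and $b(\xi)=\tilde f'(y)/\tilde f(y)$.

The operator $p(x)\partial_x+\partial_y-a(x)$ annihilates $f(x)c(y-g(x))$. It maps $\tilde f(y)k(x-h(y))$ to $\tilde f(y)D_\xi(z)$, where

$$D_\xi(z)=\big(p(\xi+z)-q(\xi)\big)k'(z)-\big(a(\xi+z)-b(\xi)\big)k(z). \tag{8}$$

This is a distribution in $z$ that depends smoothly on $\xi$. If it is smooth, or zero, in both variables, the same is true for each fixed $\xi$.

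If the two branches describe the same arc, then $q=p=u'/v'$ and $\tilde f/f=|p|\,\tilde\rho/\rho$. Differentiating along the arc gives

$$b-a-p'=\frac{d}{dy}\log\frac{\tilde\rho}{\rho},\qquad p'=\frac{d}{dy}\log\Big|\frac{u'}{v'}\Big|. \tag{9}$$

### A.2 Proof of Theorem 1

We need a standard fact about wave front sets (Hörmander, 1990, §§8.1–8.2). The wave front set of a distribution over a point $P$ is empty exactly when the distribution is smooth near $P$. The wave front set of a sum lies in the union of those of its terms. For each term of (7), it lies in the normal direction of the corresponding branch. This gives the following principle.

**(W)** *Move all terms of (7) to one side, and group them by the tangent direction of their branch at $P$. Then the sum of each group is smooth near $P$.*

We also need a lemma about smooth solutions.

**Lemma 3.** *Let $f,g$ be smooth on an open interval $U$, and let $\tilde f,h$ be smooth on an open interval $\tilde V$. Suppose that $f,\tilde f,g',h'$ have finitely many zeros. Let $c,k\in C^\infty(\mathbb R)$ satisfy*

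$$f(x)\,c(y-g(x))=\tilde f(y)\,k(x-h(y))\qquad(x\notin\partial U,\ y\notin\partial\tilde V), \tag{10}$$

*where each side is zero outside its interval. If $c$ or $k$ vanishes somewhere but not everywhere, then $g'$ and $h'$ have no zeros.*

*Proof.* By symmetry, assume the hypothesis holds for $k$, and let $z_0$ be a boundary point of $\{k\neq0\}$. By (10), $h(y)+z_0\in\overline U$ for all $y\in\tilde V$. Since $h$ is finite-to-one, for all but finitely many $y$ the point $x=h(y)+z_0$ lies in $U$ and satisfies $f(x)\tilde f(y)\ne0$.

Fix such a $y$, and apply $\partial_x+g'\partial_y-f'/f$ to (10). For $z=x-h(y)$ near $z_0$ we get

$$\big(1-g'(x)h'(y)\big)k'(z)=\Big(\frac{f'(x)}{f(x)}-g'(x)\frac{\tilde f'(y)}{\tilde f(y)}\Big)k(z).$$

The solution $k$ vanishes at $z_0$ but not identically near $z_0$. By uniqueness for linear differential equations, the leading coefficient must vanish there:

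$$g'(h(y)+z_0)\,h'(y)=1.$$

Off a finite set, $h'$ is thus a function of $h$, so $h$ has no local extremum. Hence $h(\tilde V)+z_0$ is open and contained in $U$. By continuity the last identity holds for all $y$, so $h'$ has no zeros.

Finally, fix $y$ as above and let $x$ vary near $h(y)+z_0$. Equation (10) shows that $c$ also vanishes somewhere but not everywhere. By symmetry, $g'$ has no zeros. ∎

Now suppose that $\gamma$ has a critical point. Then it is not straight, so we may assume (5).

**Step 1: if $c$ and $k$ are smooth, then $u'$ and $\tilde v'$ have no zeros.** Suppose that $u'$ has a zero. Let $\tau_1$ be the smallest one, and put $x_0=u(\tau_1)$. Let $x\to x_0$ from the side on which the values $u(\tau)$, $\tau<\tau_1$, lie.

The parameter of each branch tends either to a point of $I$ or to the right end of $I$, because the limit of $u$ at the left end differs from $x_0$. Hence each $g_j(x)$ has a finite limit $y_j$, except for at most one *escaping* branch $g_0(x)\to\pm\infty$.

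Let $n(x)$ be the sum of $f_j(x)$ over the non-escaping branches. Then $n(x)\to\infty$, because $u'(\tau_1)=0$. Choose $x_r\to x_0$ along which the weights $f_j/n$ converge to numbers $\kappa_j$ with sum 1. For $y\notin\mathcal Y$, the right side of (7) stays bounded as $x\to x_0$. Dividing (7) by $n(x_r)$ gives

$$\frac{f_0(x_r)}{n(x_r)}\,c\big(y-g_0(x_r)\big)\longrightarrow-K(y),\qquad K=\sum_j\kappa_j\,c(\cdot-y_j).$$

The left side is zero if no branch escapes. Since $\hat K(0)=1$, the continuous function $K$ is not identically zero, so an escaping branch exists.

Choose $\Delta$ larger than the diameter of $\{y_j\}$, and choose $x_r'\to x_0$ with $g_0(x_r')=g_0(x_r)+\Delta$. Along a subsequence, the same argument produces a limit $K^*$ with weights $\kappa_j^*$. The sequences converging to $K^*(y)$ and to $K(y-\Delta)$ are proportional, with a ratio independent of $y$. Hence $K^*=\theta K(\cdot-\Delta)$ for some constant $\theta$.

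Taking transforms and dividing by $\hat c$ gives $\sum\kappa^*_je^{ity_j}=\theta\sum\kappa_je^{it(y_j+\Delta)}$ near $t=0$. This is impossible, because the two sets of frequencies are disjoint. So $u'$ has no zeros, and by symmetry neither does $\tilde v'$.

**Step 2: $c$ and $k$ are not both smooth.** Suppose they are. By Step 1, (7) has the form (10), and the critical point of $\gamma$ gives a zero $x_0$ of $g'$. By Lemma 3, $c$ and $k$ have no zeros. Equation (10) then forces $U=\tilde V=\mathbb R$. Applying $\partial_x\partial_y\log|\cdot|$ to (10) gives

$$g'(x)\,(\log|c|)''(y-g(x))=h'(y)\,(\log|k|)''(x-h(y)).$$

This again has the form (10). Setting $x=x_0$ shows that $(\log|k|)''$ vanishes somewhere. It does not vanish everywhere, since $k$ is not an exponential. Lemma 3 now says that $g'$ has no zeros, a contradiction.

**Step 3: the curves coincide.** This step uses only that $c$ or $k$ is not smooth. By symmetry, suppose that $c$ is singular at $w$.

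Remove from $I$ the finitely many $\tau$ with $u(\tau)\in\mathcal X$, $v(\tau)+w\in\mathcal Y$ or $v'(\tau)=0$. On each remaining interval, write the arc $\gamma+(0,w)$ as a graph $x=h(y)$.

At each point of this arc, the corresponding term on the left of (7) is singular. On a dense set of these points, no other term on the left has the same tangent. By (W), some branch on the right satisfies $h_i'(y)=h'(y)$ there. The finitely many closed sets $\{h_i'=h'\}$ therefore cover the interval, and their interiors have dense union.

It follows that the closed sets on which $h_i'-h'$ vanishes to infinite order also cover the interval. They are pairwise disjoint by (A2a). By connectedness, one of them is the whole interval. On that interval,

$$\gamma(\tau)+(0,w)=\tilde\gamma(\epsilon\tau+\tau_0)+(z,0) \tag{11}$$

for constants $\epsilon=\pm1$, $\tau_0$ and $z$. On a dense open subset of the arc, the group in (W) consists of exactly one term from each side. Hence $k$ is singular at $z$.

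Next consider a removed parameter $\tau^*$. The formulas (11) on its two sides give two limiting parameters of $\tilde\gamma$. Each lies in $\tilde I$ or is an endpoint to which $\tilde\gamma$ extends smoothly. The two points have the same height and the same derivatives up to orientation, so the parameters are equal by (A2a). Comparing tangents and positions shows that $\epsilon$, $\tau_0$ and $z$ agree on the two sides. Thus (11) holds on all of $I$, for one isometry $I\to\tilde I$.

By symmetry, the singular point $z$ of $k$ gives an isometry $\tilde I\to I$ that exhibits $\tilde\gamma+(z,0)$ as a vertical translate of part of $\gamma$. The composition $I\to\tilde I\to I$ is the identity, by (A2a). Hence both isometries are onto. Passing to an equivalent second model, we may assume that $\tilde\gamma=\gamma$ and $w=z=0$.

**Step 4: the densities coincide.** On a dense open subset of the curve, (W) shows that

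$$f(x)c(y-g(x))-\tilde f(y)k(x-h(y))$$

is smooth near the point, where $g$ and $h=g^{-1}$ describe the arc through it. Thus $D_\xi$ in (8) is smooth near $z=0$.

Since $q=p$, the distribution $D_\xi$ is a combination of $zk'$ and $k$ with smooth coefficients. At $z=0$ these coefficients equal $p'(\xi)$ and $b(\xi)-a(\xi)$. If the vectors $(p',b-a)$ at two such points were linearly independent, solving the two equations would make $k$ smooth near 0. So all these vectors lie on one line through the origin.

As $\gamma$ is not straight, $p'$ is nonzero at one of these points. Hence $b-a=Mp'$ for a single constant $M$. By continuity this holds at all non-critical parameters. By (9), the function

$$\log(\tilde\rho/\rho)-(M-1)\log|u'/v'|$$

is constant on each interval free of critical points.

At a critical point, $\log(\tilde\rho/\rho)$ is continuous while $\log|u'/v'|$ is unbounded. Therefore $M=1$, and $\tilde\rho/\rho$ is constant on $I$. Both are probability densities, so $\tilde\rho=\rho$. Lemma 1 identifies the noises. ∎

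### A.3 Proof of Theorem 2 and Corollary 1

If $\tilde\gamma$ has a critical point, Theorem 1 applies. So let both curves be monotone.

**Straight curves with equal absolute slopes.** Rescale the $y$-axis, and translate both curves so that their lines pass through the origin. Then (4) becomes

$$\varphi(s+t)\,\hat c(t)=\tilde\varphi(s\pm t)\,\hat k(s),$$

where $\varphi,\tilde\varphi$ are characteristic functions of densities.

With the minus sign, setting $t=s$ and $t=-s$ gives $|\varphi(2s)\tilde\varphi(2s)|=1$ near 0, which is impossible.

With the plus sign, setting $s=-t$ gives $\hat k(-t)=\hat c(t)$. Hence $\varphi(r)\hat c(t+r)=\tilde\varphi(r)\hat c(t)$ for all $r,t$. Taking $t=0$ gives $\tilde\varphi=\varphi\hat c$, and so $\hat c(t+r)=\hat c(t)\hat c(r)$ for all $t$ and all small $r$. Being continuous and Hermitian, $\hat c$ is a character. Thus $\tilde\mu$ is a translate of $\mu$, and the models are equivalent by Lemma 1.

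**The remaining cases.** Exchange the axes if necessary so that (5) holds. Equation (7) has the form (10), now with distributions $c,k$ and diffeomorphisms $g:U\to V$ and $h:\tilde V\to\tilde U$. Each side vanishes outside its interval, so

$$z\in\operatorname{supp}k\ \Rightarrow\ \tilde U+z\subset U,\qquad w\in\operatorname{supp}c\ \Rightarrow\ V+w\subset\tilde V. \tag{12}$$

Moreover, $D_\xi=0$ on $U-\xi$ for each $\xi\in\tilde U$. Let

$$S=\{z\in\operatorname{supp}k:\ p(\xi+z)=q(\xi)\text{ for all }\xi\in\tilde U\}.$$

Suppose $z\in S$. Then $w=y-g(h(y)+z)$ is constant on $\tilde V$, and $w\in\operatorname{supp}c$ by (10). By (12),

$$g(U)+w\subset\tilde V=g(\tilde U+z)+w.$$

Hence $U=\tilde U+z$, and *the two curves are translates*. By (5) they are then not straight, so $p$ is not constant. Differences of elements of $S$ are periods of $p$, so $S$ is discrete.

If $z\in\operatorname{supp}k\setminus S$, then for some $\xi$ the equation $D_\xi=0$ is a regular linear differential equation near $z$. Its distributional solutions are smooth, and a nonzero solution has no zeros. Therefore $\operatorname{supp}k\setminus S$ is open, and $k$ is smooth and nonzero on it.

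**Case 1: $\operatorname{supp}k\ne S$.** Let $O$ be a connected component of $\operatorname{supp}k\setminus S$. We have $O+\tilde U=U$. Indeed, (12) gives one inclusion. For the other, either $O=\mathbb R$, or $O$ has an endpoint $z\in S$, and then $U=\tilde U+z\subset O+\tilde U$ because $\tilde U$ is open. So identities in $x=\xi+z$, derived for $z\in O$ and $\xi\in\tilde U$, hold on all of $U$.

On $O$ put $L=k'/k$ and $E=L'$, and write $d=p(x)-q(\xi)$. The functions $L$ and $E$ are evaluated at $x-\xi$. The equation $D_\xi=0$ reads

$$dL=a(x)-b(\xi). \tag{13}$$

Applying $\partial_x\partial_\xi$ gives $dE'+(p'+q')E=0$. For each $z\in O$, some $\xi$ has $d\ne0$. Hence $E$ is either identically zero or nowhere zero on $O$.

If $E\equiv0$, then $L$ is constant, and (13) shows that $a-Lp$ is constant. Thus $f'/f$ is an affine function of $g'$, which is (E1).

Otherwise put $W=E'/E$, so that

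$$dW=-p'(x)-q'(\xi). \tag{14}$$

Applying $\partial_x\partial_\xi$ gives $dW''+(p'+q')W'=0$, that is, $d(W''-WW')=0$. Hence $W''=WW'$, and $\lambda=W^2-2W'$ is constant on $O$. Differentiating (14) in $x$, once and then twice, gives

$$p''+p'W+dW'=0, \tag{15}$$

$$p'''=-p''W-2p'W'-dWW'=\lambda p'.$$

Differentiating (13) in $x$ gives $a'=p'L+dE$. Differentiating twice more and using (15),

$$a'''=p'''L+\big(3p''+3p'W+d(W'+W^2)\big)E=\lambda(p'L+dE)=\lambda a'.$$

This is (E2).

**Case 2: $\operatorname{supp}k=S$.** After a translation we have $0\in S$, $\tilde\gamma=\gamma$ and $q=p$. Near 0 the distribution $k$ is supported at one point, so it is a multiple of $\sum_{r=0}^n k_r\delta^{(r)}$ with $k_n=1$. Recall that

$$z^j\delta^{(r)}=(-1)^j\frac{r!}{(r-j)!}\,\delta^{(r-j)}\quad\text{for }j\le r,$$

and that the product is zero for $j>r$. Expand the coefficients of $D_\xi$ in $z$. The coefficients of $\delta^{(n)}$, $\delta^{(n-1)}$ and $\delta^{(n-2)}$ in $D_\xi=0$ give, successively and on all of $U$,

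$$b-a=(n+1)p',$$

$$a'=-\frac{n+1}{2}\,p''-\frac{k_{n-1}}{n}\,p'\qquad(n\ge1),$$

$$\frac{n^3-n}{12}\,p'''=\Big(\frac{n-1}{n}\,k_{n-1}^2-2k_{n-2}\Big)p'\qquad(n\ge2).$$

- If $n=0$, the first equation and (9) give $\tilde\rho=\rho$. The models are equivalent by Lemma 1.
- If $n=1$, the second equation shows that $(\log|fp|)'$ is an affine function of $g'$. Since $|fp|$ is the density of $v(T)$ at $g(x)$, this is (E1) in the other orientation.
- If $n\ge2$, the third equation gives $p'''=\lambda p'$ for a constant $\lambda$. The second then gives $a'''=\lambda a'$. This is (E2).

**Conclusions.** In every case the models are equivalent or one of (E1), (E2) holds in some orientation. This proves part 2.

If the curves are not translates, then $S$ is empty. The set $\operatorname{supp}k$ is then open, closed and nonempty, so Case 1 holds with $O=U=\mathbb R$. Since $k$ is not an exponential, $E\not\equiv0$, and (E2) holds. This proves part 1.

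If $\gamma$ is straight and (5) holds, then $S$ is again empty, so $O=U=\mathbb R$ and $E$ has no zeros. Now $p$ is constant, and (15) shows that $W$ equals a constant $\omega$. From $a'=dE$ we get $a''=\omega a'$. Thus $\log f$ is a polynomial of degree at most two if $\omega=0$, and a combination of $1,x,e^{\omega x}$ otherwise. This proves part 3. ∎

For Corollary 1, a curve with a critical point has no exceptional densities. A straight curve has the two families of part 3. For any other curve, (E1) gives a two-parameter family in each orientation. In (E2) the curve determines $\lambda$, since $p'\not\equiv0$. The function $a$ then lies in a three-dimensional space, and it determines the density $f$. This gives at most one three-parameter family in each orientation. ∎

### A.4 Proof of Theorem 3

1. The support can also be written as $\{y\in V,\ x>g^{-1}(y)\}$. So $Y-g(X)$ is exponential with rate $\beta$ and independent of $X$. Likewise $X-g^{-1}(Y)$ is exponential with rate $\alpha$ and independent of $Y$.
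2. With $w=y-1/x$, the density factors as $x^me^{-x-1/x}\cdot w_+^me^{-w}$. So $Y-1/X$ has a gamma law and is independent of $X$. The density is symmetric, so the same holds for $X-1/Y$ and $Y$.
3. With $w=y+\log(1+e^x)$, the density factors as $(1+e^x)^{-1}e^{x-e^x}\cdot e^{w-e^w}$. So $Y+\log(1+e^X)$ is independent of $X$, and symmetrically $X+\log(1+e^Y)$ is independent of $Y$. The slopes $dy/dx$ of the two curves lie in $(-1,0)$ and $(-\infty,-1)$, so the curves are not translates.

In each case take $T=X$ in the first model and $T=Y$ in the second. The curves are monotone, the hidden densities are smooth and positive, and the noise characteristic functions have no zeros. Both models are therefore admissible. They are inequivalent because $N_X$ is constant in only one of them. ∎

### A.5 Proof of Theorem 4

Near the origin no characteristic function in (1) vanishes. Cancelling the noises between the two models gives, in a neighbourhood of the origin,

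$$\hat\mu(s,t)\,\hat{\tilde\mu}(s,0)\,\hat{\tilde\mu}(0,t)=\hat{\tilde\mu}(s,t)\,\hat\mu(s,0)\,\hat\mu(0,t).$$

The exponential moments make both sides real analytic, so the identity holds on $\mathbb R^2$. This is the continuation step of Gassiat et al. (2022) and Hälvä et al. (2021).

The identity says that two auxiliary models have the same observed law. One has signal $\mu$ and the marginals of $\tilde\mu$ as noises. The other has signal $\tilde\mu$ and the marginals of $\mu$ as noises. These noises have analytic characteristic functions, so they satisfy (A3). All conclusions of Theorems 1 and 2 about the curves and hidden densities follow.

Finally, suppose that $\tilde\mu=\mu$ after a translation. Then $\phi_X(s)\hat\mu(s,0)=\tilde\phi_X(s)\hat\mu(s,0)$ for the original noises. The zeros of $\hat\mu(\cdot,0)$ are isolated, so $\phi_X=\tilde\phi_X$. The same argument gives $\phi_Y=\tilde\phi_Y$. ∎
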